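\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{Exact improvement of goodness-of-fit tests based on the maximum and its location, up to the limit of detectability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferger (2022) tests a simple hypothesis by standardizing the maximum of the empirical process at its location. We determine how far these tests, one-sided and two-sided, can be improved if no power at all may be given up. Fix the level $\alpha$ and a number $\delta>0$. Take any classes of alternatives that can be separated from the hypothesis by $(1-\delta)n$ observations, with both error probabilities tending to zero uniformly. We construct randomized tests on $n$ observations whose power tends to one uniformly on these classes. For every $n$ they have exactly the size of Ferger's test and at least its power against every distribution. The gain can tend to $1-\alpha$, because no test based on the maximum and its location has nontrivial asymptotic power against concave alternatives at Kolmogorov distance $o(n^{-1/2})$. The Smirnov test admits no such improvement. Among the one-sided tests that compare the normalized maximum with a fixed continuous nonnegative function of its location, it is the only one that is admissible for large $n$.
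\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_n)$ be an i.i.d.\ sample with distribution function $F$ and empirical distribution function $F_n$. The hypothesis is $F=F_0$, where $F_0$ is continuous. After applying $F_0$ to the data we may assume that $F_0(t)=t$ and that $F$ lives on $[0,1]$. We treat two problems at once.
\begin{itemize}
\item In the \emph{one-sided} problem, $\mathcal F$ consists of all $F\ge F_0$, and $\rho(u):=u$.
\item In the \emph{two-sided} problem, $\mathcal F$ consists of all $F$, and $\rho(u):=|u|$.
\end{itemize}
A test is a Borel function of the observations with values in $[0,1]$, so randomization is allowed. Its power is its expectation $\E_F$, and its size is $\E_0:=\E_{F_0}$.

Let $M_n:=\sup_t\rho(F_n(t)-t)$, and let $\tau_n$ be the smallest point at which this supremum is attained as a value or a left limit. We study the tests
\begin{equation}\label{phi}
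\varphi_n:=1\{\sqrt n M_n>g_n(\tau_n)\}.
\end{equation}
A constant $g_n$ gives the Smirnov or the Kolmogorov test. The tests of Ferger (2022), based on the statistics $W_n^*$ and $V_n^*$, correspond to
$$g_n(t)=z_n\sqrt{t(1-t)},$$
where at a fixed level the critical values $z_n$ converge to some $z\in(0,\infty)$. They satisfy both of the following conditions.
\begin{itemize}
\item[(G1)] The Borel functions $g_n$ converge uniformly to a continuous, nonconstant function $g:[0,1]\to[0,\infty)$.
\item[(G2)] $g(0)=g(1)=0$, and $g$ is continuously differentiable on $(0,1)$.
\end{itemize}
Ferger's aim is to obtain the tail sensitivity of
$$W_n:=\sup_{0<t<1}\frac{F_n(t)-t}{\sqrt{t(1-t)}}$$
together with a tractable null distribution. In simulations his one-sided test beats the Smirnov test along a subfamily of the following alternatives.

\begin{example}\label{ex}
For $\theta,q\in(0,1)$ let $F_{\theta,q}$ be the polygonal line through $(0,0)$, $(\theta,q)$ and $(1,1)$. Consider $F_{\theta_n,2\theta_n}$ with
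$$3n^{-1}\log\log n\le\theta_n=o(n^{-1/2}).$$
Section 3 shows that along this sequence every level-$\alpha$ test based on $(M_n,\tau_n)$ has limiting power at most $\alpha$. It also shows that there are tests with power tending to one which, for each $n$, have the size of Ferger's test and are at least as powerful against \emph{every} distribution.
\end{example}

Our main result, Theorem \ref{main}, says that nothing in the second statement is special to tails. Under (G1) and (G2), whatever any test can detect reliably from $(1-\delta)n$ observations can be detected by a test that dominates $\varphi_n$ exactly. A dominating test is itself a test on $n$ observations. So, apart from the factor $1-\delta$, no larger class can be detected.

This is not a property of tests in general. By Theorem \ref{adm}, the Smirnov test cannot be improved at any sample size, even on the family of Example \ref{ex}. Every test satisfying (G1) can be improved once $n$ is large.

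The construction has three steps.
\begin{enumerate}
\item If $g$ is not constant, then two accepted paths of the empirical process can have a rejected midpoint. Applying the arithmetic--geometric mean inequality to about $\sqrt n$ observations, we move a fixed amount of rejection probability onto the bulk of the acceptance region. No power is lost anywhere.
\item An arbitrary test with small errors is converted into a check on a small fraction of the sample. This check keeps a small size whatever the remaining observations are.
\item We add the product of two such checks, both centred. Its expectation is an integrated square, so again no power is lost. Its small negative values are covered by the reserve from the first step.
\end{enumerate}

The link between convex acceptance regions and admissibility in finite-dimensional exponential families goes back to Birnbaum (1955) and Stein (1956); see also Matthes and Truax (1967). Theorem \ref{adm}(a) is an instance of their argument. Tyulyagin (1983) studies asymptotic admissibility of goodness-of-fit tests through the Gaussian limit problem. The idea of using two independent blocks to obtain a square, and hence an unbiased test, is due to Lehmann (1951).

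Closest to Theorem \ref{main} is the power enhancement principle of Fan, Liao and Yao (2015), analysed by Kock and Preinerstorfer (2019). It adds to a given test a component whose size tends to zero. This preserves the size only in the limit, and recalibration may cost power. Tail-sensitive tests such as those of Berk and Jones (1979), Mason and Schuenemeyer (1983) and D\"umbgen and Wellner (2023) likewise come with no guarantee of dominating a given test. In Theorem \ref{main} the size is preserved and the power inequality holds exactly, over all distributions. We know of no earlier result of this kind.

The improved test depends on the class to be detected, in accordance with Janssen (2000). Our constants are not of practical size: the results describe what is possible and are not a recommendation for data analysis.

Section 2 contains the two theorems on exact improvement. Section 3 draws the consequences for consistency and proves the lower bound for tests based on $(M_n,\tau_n)$. Four lemmas are proved in the appendix.

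\section{Exact uniform improvements}

Write $\|\cdot\|$ for the supremum norm and $g^*:=\max g$. For a list $y=(y_1,\ldots,y_j)$ of points in $[0,1]$ put
$$x_y(t):=n^{-1/2}\sum_{i=1}^j\big(1\{y_i\le t\}-t\big).$$
The normalization is by $\sqrt n$ whatever the length of the list. Hence $x_{(y,v)}=x_y+x_v$ and $\|x_y\|\le j/\sqrt n$.

For a c\`adl\`ag function $x$ and $\eta>0$ define
\begin{align*}
M(x)&:=\sup_t\rho(x(t)),\qquad T_\eta(x):=\{t:\rho(x(t))>M(x)-\eta\},\\
A_\eta&:=\{x: g\ge M(x)+\eta\text{ on }T_\eta(x)\},\\
R_\eta&:=\{x: g\le M(x)-\eta\text{ on }T_\eta(x)\}.
\end{align*}
These are the paths that are accepted, respectively rejected, with margin $\eta$. Both sets decrease in $\eta$, and by right-continuity they are measurable. Since $\tau_n$ lies in the closure of $T_\eta(x_X)$, we have, as soon as $\|g_n-g\|<\eta$,
\begin{equation}\label{dec}
\varphi_n=0\ \text{ if }x_X\in A_\eta,\qquad \varphi_n=1\ \text{ if }x_X\in R_\eta .
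\end{equation}
If $\|x'-x\|\le\zeta<\eta/2$, then $|M(x')-M(x)|\le\zeta$ and $T_{\eta-2\zeta}(x')\subseteq T_\eta(x)$. Therefore
\begin{equation}\label{pert}
x\in A_\eta\ \Rightarrow\ x'\in A_{\eta-2\zeta},\qquad x\in R_\eta\ \Rightarrow\ x'\in R_{\eta-2\zeta}.
\end{equation}

Let $h_F:=\sqrt n(F-F_0)$, and let $\alpha_j$ be the uniform empirical process of $j$ observations. If $y$ consists of $j$ independent observations from $F$, then the quantile transformation gives
\begin{equation}\label{rep}
x_y\stackrel{\mathcal D}{=}\sqrt{j/n}\;\alpha_j\circ F+(j/n)h_F .
\end{equation}
By Donsker's theorem and Skorokhod's representation we may assume that $\|\alpha_n-B\|\to0$ in probability, where $B$ is a Brownian bridge. As $B$ is uniformly continuous, for each fixed $K$,
\begin{equation}\label{coup}
\|x_X-B-h_F\|\to0\ \text{ in probability, uniformly in }\|h_F\|\le K.
\end{equation}

\begin{theorem}\label{main}
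Assume (G1) and (G2). For every $\delta\in(0,1)$ there are $\epsilon>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\chi$ be any test based on at most $(1-\delta)n$ observations with $\E_0\chi\le\epsilon$. Then there is a test $\psi$ based on $n$ observations such that
\begin{itemize}
\item[(a)] $\E_0\psi=\E_0\varphi_n$;
\item[(b)] $\E_F\psi\ge\E_F\varphi_n$ for every distribution $F$ on $[0,1]$;
\item[(c)] $\E_F\psi\ge1-\delta$ for every $F\in\mathcal F$ with $\E_F\chi\ge1-\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to treat $\delta<1/9$ and to prove (c) with $1-9\delta$ in place of $1-\delta$. Throughout, $n$ exceeds a bound that does not depend on $\chi$ or $F$.

\emph{Choice of the constants.} Choose $K_1$ with $\P(\|\alpha_j\|>K_1)\le\delta$ for all $j$. Put $K_0:=K_1+g^*+1$ and $K:=K_0+K_1$. By (\ref{rep}), a list $y$ of $j\le n$ observations satisfies
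\begin{equation}\label{small}
\P_F\big(\|x_y\|>K\sqrt{j/n}\big)\le\delta\qquad\text{if }\|h_F\|\le K_0.
\end{equation}
By Lemma \ref{stable} there is $\eta\in(0,1)$ such that
\begin{equation}\label{st}
\P_F(x_X\notin A_\eta\cup R_\eta)\le\delta\qquad\text{if }F\in\mathcal F\text{ and }\|h_F\|\le K_0 .
\end{equation}
Apply Lemma \ref{reserve} with $(\eta/2,K+1)$. It yields a constant $c\in(0,1]$ and a function $\Delta$ with values in $[-1,1]$ such that:
\begin{itemize}
\item $\Delta\ge0$ on $\{\varphi_n=0\}$ and $\Delta\le0$ on $\{\varphi_n=1\}$;
\item $\E_F\Delta\ge0=\E_0\Delta$ for all $F$;
\item $\Delta\ge c$ if $x_X\in A_{\eta/2}$ and $\|x_X\|\le K+1$.
\end{itemize}

Next choose an integer $b$ with $3/b\le\delta$, $2e^{-b}\le\delta$ and $K/\sqrt b\le\eta/16$. Apply Lemma \ref{check} with $\beta=c\delta/2$. It provides $\epsilon>0$, a length $r\le n/b$, and a function $\xi:[0,1]^{n-2r}\times[0,1]^r\to\{0,1\}$ with
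\begin{equation}\label{xi}
\int\xi(y,v)\,dv\le \frac{c\delta}2\ \text{ for all }y,\qquad
\E_F\xi\ge1-\delta\ \text{ if }\E_F\chi\ge1-\epsilon .
\end{equation}

\emph{The test.} Split the sample as $X=(y,v,v')$, where $v$ and $v'$ have length $r$. Let
$$S:=\{v:\|x_v\|\le\eta/16\},\qquad C:=\{y:x_y\in A_{3\eta/4},\ \|x_y\|\le K\}.$$
By (\ref{small}) with $F=F_0$, the Lebesgue measure $|S|$ is at least $1/2$. Hence
$$\bar\xi(y):=|S|^{-1}\int_S\xi(y,v)\,dv\le c\delta .$$
Define
\begin{align*}
\Gamma&:=1_C(y)\,1_S(v)\,1_S(v')\,\big(\xi(y,v)-\bar\xi(y)\big)\big(\xi(y,v')-\bar\xi(y)\big),\\
\psi&:=\varphi_n+\delta\Delta+(1-\delta)\Gamma .
\end{align*}
Note that $-c\delta\le\Gamma\le1$. If $\Gamma\neq0$, then $\|x_X\|\le K+1$, and $x_X\in A_{\eta/2}$ by (\ref{pert}). In that case $\varphi_n=0$ and $c\le\Delta\le1$, so $0\le\psi\le1$. If $\Gamma=0$, then $0\le\psi\le1$ by the sign properties of $\Delta$. Thus $\psi$ is a test.

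\emph{Proof of (a) and (b).} We have
$$\E_F\Gamma=\int_C\Big(\int_S\big(\xi(y,v)-\bar\xi(y)\big)\,dF^{\otimes r}(v)\Big)^2dF^{\otimes(n-2r)}(y)\ge0 ,$$
and the inner integral vanishes for $F=F_0$. Together with $\E_F\Delta\ge0=\E_0\Delta$ this proves (a) and (b).

\emph{Proof of (c).} Let $F\in\mathcal F$ with $\E_F\chi\ge1-\epsilon$, and note that $M(h_F)=\|h_F\|$. If $\|h_F\|>K_0$, then by (\ref{rep}) we have $M(x_X)>g^*+1$ with probability at least $1-\delta$. Hence $\E_F\psi\ge\E_F\varphi_n\ge1-\delta$.

Now let $\|h_F\|\le K_0$. By (\ref{small}), (\ref{st}) and (\ref{xi}), with probability at least $1-6\delta$ all of the following hold:
$$x_X\in A_\eta\cup R_\eta,\qquad \|x_y\|\le K,\qquad v,v'\in S,\qquad \xi(y,v)=\xi(y,v')=1 .$$
On this event there are two cases.
\begin{itemize}
\item If $x_X\in R_\eta$, then $\varphi_n=1$ and $\Gamma=0$, so $\psi\ge1-\delta$.
\item If $x_X\in A_\eta$, then $y\in C$ by (\ref{pert}). So $\Gamma\ge(1-\delta)^2$ and $\psi\ge(1-\delta)^3$.
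\end{itemize}
Therefore $\E_F\psi\ge(1-6\delta)(1-\delta)^3\ge1-9\delta$.
\end{proof}

The next theorem shows that the use of the location is exactly what leaves room for improvement. It does not require (G2).

\begin{theorem}\label{adm}
\begin{itemize}
\item[(a)] Let $n\ge1$, and let $g_n$ be a nonnegative constant. Suppose that a test $\psi$ satisfies $\E_0\psi\le\E_0\varphi_n$ and $\E_F\psi\ge\E_F\varphi_n$ for all $F=F_{\theta,q}\in\mathcal F$. Then $\psi=\varphi_n$ Lebesgue-almost everywhere.
\item[(b)] Assume (G1). For all large $n$ there is a test $\psi_n$ of the same size as $\varphi_n$ such that $\E_F\psi_n\ge\E_F\varphi_n$ for every $F$. The inequality is strict for every $F\ne F_0$ with an almost everywhere positive density. Moreover, if the $G_n$ are continuous distribution functions and $\sqrt n(G_n-F_0)\to h\not\equiv0$ uniformly, then
$$\liminf_{n\to\infty}\E_{G_n}(\psi_n-\varphi_n)>0 .$$
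\end{itemize}
\end{theorem}

\begin{proof}
(a) Fix $\theta\in(0,1)$ and let $N:=nF_n(\theta)$. The likelihood ratio of $F_{\theta,q}$ is a positive multiple of $\lambda^N$, where $\lambda=q(1-\theta)/(\theta(1-q))$. Hence the polynomial
$$\sum_{j=0}^n\lambda^j\,\E_0\big[(\psi-\varphi_n)1\{N=j\}\big]$$
is nonnegative for all $\lambda>1$. Its coefficients with $\sqrt n(j/n-\theta)>g_n$ are nonpositive, because $\varphi_n=1$ on the corresponding events. Letting $\lambda\to\infty$ shows that they all vanish. So $\psi=1$ almost everywhere on $\{x_X(\theta)>g_n\}$. In the two-sided problem, letting $\lambda\to0$ gives the same on $\{x_X(\theta)<-g_n\}$.

The union of these sets over rational $\theta$ is $\{\varphi_n=1\}$. Thus $\psi\ge\varphi_n$ almost everywhere, and the condition on the size forces equality.

(b) Put $\eta:=g^*/4$. Let $x_0$ be a tent function of height $g^*/2$, supported on an interval in $(0,1)$ on which $g\ge3g^*/4$. Then $x_0\in A_\eta$. Let $k:=\lfloor\eta\sqrt n/16\rfloor$, and split $X=(y,v,v')$ with $v,v'$ of length $k$. For $t\in(0,1)$ define
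\begin{align*}
C&:=\{y:\|x_y-x_0\|<\eta/8\},\qquad e_t(v):=t^{-k}1\{v\in[0,t]^k\}-1,\\
\Gamma_t&:=1_C(y)\,e_t(v)\,e_t(v').
\end{align*}
Let $\bar\Gamma_t$ be the average of $\Gamma_t$ over all permutations of the sample. If $\bar\Gamma_t\ne0$, then $\|x_X-x_0\|\le\eta/4$, and hence $x_X\in A_{\eta/2}$ and $\|x_X\|\le g^*$.

In that case the proportion of permutations for which $j$ prescribed entries lie in $[0,t]$ is at most $F_n(t)^j\le(t+g^*/\sqrt n)^j$. Expanding the product $e_t(v)e_t(v')$ gives
$$|\bar\Gamma_t|\le4\Big(1+\frac{g^*}{t\sqrt n}\Big)^{2k}\le4e^{a/t},\qquad a:=\eta g^*/8 .$$
So $\Gamma:=\frac14\int_0^1e^{-a/t}\,\bar\Gamma_t\,dt$ satisfies $|\Gamma|\le1$.

Take $c$ and $\Delta$ from Lemma \ref{reserve} applied with $(\eta/2,g^*)$. Wherever $\Gamma\neq0$ we have $\varphi_n=0$ and $\Delta\ge c$. Therefore $\psi_n:=\varphi_n+(\Delta+c\Gamma)/2$ is a test. It has the size of $\varphi_n$, and
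\begin{equation}\label{gain}
\E_F(\psi_n-\varphi_n)\ge\frac c8\,\P_F(y\in C)\int_0^1e^{-a/t}\Big[\Big(\frac{F(t)}t\Big)^k-1\Big]^2dt .
\end{equation}

Under $G_n$, (\ref{coup}) gives
$$\liminf_n\P_{G_n}(y\in C)\ge\P(\|B+h-x_0\|<\eta/8).$$
The right side is positive, because the support of $B$ consists of all continuous functions vanishing at $0$ and $1$. The same argument with $h=0$ shows that $C$ has positive Lebesgue measure for large $n$. This yields the strict inequality. Finally, $(G_n(t)/t)^k\to\exp\{\eta h(t)/(16t)\}$, so the last assertion follows from (\ref{gain}) and Fatou's lemma.
\end{proof}

The two improvements can be obtained together. Mix the tests of Theorems \ref{main} and \ref{adm}(b) with weights $1-\delta$ and $\delta$. The mixture has all the stated properties, with $1-2\delta$ in (c).

Parts (a) and (b) also show that, for all large $n$, the Smirnov test is strictly more powerful than Ferger's one-sided test of the same size at some $F_{\theta,q}$ with $q>\theta$. Otherwise the two tests would agree almost everywhere by (a), and (b) would then contradict (a). So the superiority seen in Ferger's simulations cannot extend to the whole family of Example \ref{ex}.

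\section{Power investigations}

\begin{corollary}\label{cons}
Assume (G1) and (G2), and let $\delta\in(0,1)$ and $\mathcal F_n\subseteq\mathcal F$. Suppose that some tests $\chi_n$, based on at most $(1-\delta)n$ observations, satisfy
$$\E_0\chi_n\to0\qquad\text{and}\qquad\inf_{F\in\mathcal F_n}\E_F\chi_n\to1 .$$
Then there are tests $\psi_n$ that satisfy (a) and (b) of Theorem \ref{main} for every $n$, and $\inf_{F\in\mathcal F_n}\E_F\psi_n\to1$.
\end{corollary}

\begin{proof}
For each fixed $j$, Theorem \ref{main} applies to $\chi_n$ with $\delta/j$ in place of $\delta$ once $n$ is large. Let $j=j(n)\to\infty$ sufficiently slowly, and take $\psi_n=\varphi_n$ for the finitely many remaining $n$.
\end{proof}

In particular, the sensitivity of $W_n$, which motivated Ferger's statistic, is available at no cost and with the constant of its null limit. We use the following consequence of the limit theorem of Jaeschke (1979): under the hypothesis, $\sqrt nW_n/\sqrt{2\log\log n}\to1$ in probability.

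\begin{corollary}\label{tail}
Assume (G1) and (G2), and let $\lambda>1$ and $b_n\to\infty$. The conclusion of Corollary \ref{cons} holds for the class $\mathcal F_n$ of all $F\ge F_0$ such that, for some $t\in(0,1)$,
$$F(t)-t\ge\max\Big\{\lambda\sqrt{\frac{2t(1-t)\log\log n}{n}},\ \frac{b_n}n\Big\}.$$
\end{corollary}

\begin{proof}
Choose $\kappa<1$ with $\kappa^3\lambda>1$, and let $j:=\lfloor\kappa^2n\rfloor$. Let $\chi_n$ reject if $\sqrt jW_j>\kappa^3\lambda\sqrt{2\log\log n}$. Its size tends to zero.

For $F\in\mathcal F_n$ and the corresponding $t$, put $D:=F(t)-t$. For large $n$ the test rejects whenever $F_j(t)-t\ge\kappa D$. By Chebyshev's inequality this fails with probability at most
$$\frac{t(1-t)+D}{j(1-\kappa)^2D^2}=O\Big(\frac1{\log\log n}+\frac1{b_n}\Big),$$
uniformly in $F\in\mathcal F_n$.
\end{proof}

No standardization of the maximum by its location can achieve this, even if it varies arbitrarily with $n$.

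\begin{theorem}\label{lower}
Let $G_n$ be concave distribution functions on $[0,1]$ with $d_n:=\|G_n-F_0\|=o(n^{-1/2})$. Then the total variation distance between the laws of $(M_n,\tau_n)$ under $G_n$ and under $F_0$ tends to zero. Consequently, for any sequence of tests depending only on $(M_n,\tau_n)$, the difference between power at $G_n$ and size tends to zero.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1/4)$ and put $J:=[\eta,1-\eta]$. Let $\tilde G_n$ agree with $G_n$ on $J$ and be linear on $[0,\eta]$ and on $[1-\eta,1]$, with $\tilde G_n(0)=0$ and $\tilde G_n(1)=1$. By concavity, the density of $\tilde G_n$ differs from $1$ by at most $d_n/\eta$. The chi-square divergence of $\tilde G_n^{\otimes n}$ from $F_0^{\otimes n}$ is therefore at most
$$(1+d_n^2/\eta^2)^n-1\to0 .$$
The restriction of $x_X$ to $J$ has the same law under $G_n$ and under $\tilde G_n$. So its laws under $G_n$ and under $F_0$ are at total variation distance $o(1)$.

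If $\eta<\tau_n<1-\eta$, then $(\sqrt nM_n,\tau_n)$ equals the supremum of $\rho\circ x_X$ over $J$ and its location. By (\ref{coup}), under both $G_n$ and $F_0$,
$$\limsup_n\P\big(\tau_n\notin(\eta,1-\eta)\big)\le p(\eta):=\P\Big(\sup_{t\notin(2\eta,1-2\eta)}\rho(B(t))=M(B)\Big).$$
Hence the upper limit of the distance in the theorem is at most $2p(\eta)$. Finally, $p(\eta)\to0$ as $\eta\to0$, because $M(B)>0$ almost surely and $B(0)=B(1)=0$.
\end{proof}

The alternatives $F_{\theta_n,2\theta_n}$ of Example \ref{ex} are concave, with $d_n=\theta_n$. They satisfy the condition of Corollary \ref{tail} with $t=\theta_n$, $\lambda=\sqrt{3/2}$ and $b_n=\log\log n$. This proves both claims of the example. The gain over Ferger's test of asymptotic level $\alpha$ thus tends to $1-\alpha$.

\appendix
\section{Appendix}

\begin{lemma}\label{geo}
Assume (G1), and let $\eta,K>0$. There are $\kappa>0$ and a finite set $\mathcal W$ of Lipschitz functions vanishing at $0$ and $1$ with the following property. For every $x\in A_\eta$ with $\|x\|\le K$ there are $w_1,w_2\in\mathcal W$ such that
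$$x+w_1\in A_\kappa,\qquad x+w_2\in A_\kappa,\qquad x+\tfrac12(w_1+w_2)\in R_\kappa .$$
\end{lemma}

\begin{proof}
Choose $\gamma>0$ with $6\gamma\le\eta$ and $5\gamma\le g^*-\min g$. There are disjoint nondegenerate closed intervals $J_0,J_1,J_2\subset(0,1)$ with
$$g\le g^*-4\gamma\ \text{ on }J_0,\qquad g\ge g^*-\gamma\ \text{ on }J_1\cup J_2 .$$
Let $u_j$ be a tent function of height one supported on $J_j$, and put
$$f_j(\lambda):=\sup_{t\in J_j}\rho(x(t)+\lambda u_j(t)).$$
Since $x\in A_\eta$, we have $M(x)\le g^*-6\gamma$. Each $f_j$ is convex and continuous, with $f_j(0)\le g^*-6\gamma$ and $f_j(K+g^*)\ge g^*$. So there are $\lambda_j\in[0,K+g^*]$ with
$$f_0(\lambda_0)=g^*-3\gamma,\qquad f_1(\lambda_1)=f_2(\lambda_2)=g^*-2\gamma .$$
Put $w_j:=\lambda_0u_0+\lambda_ju_j$ for $j=1,2$. Then $M(x+w_j)=g^*-2\gamma$ and $T_\gamma(x+w_j)\subseteq J_j$. Hence $x+w_j\in A_\gamma$.

By convexity, $f_j(\lambda_j/2)\le g^*-4\gamma$ for $j=1,2$. Thus $x':=x+(w_1+w_2)/2$ has $M(x')=g^*-3\gamma$ and $T_\gamma(x')\subseteq J_0$. Hence $x'\in R_\gamma$.

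Finally, round the $\lambda_j$ down to multiples of $\gamma/4$. Only finitely many functions $w_j$ then occur, and by (\ref{pert}) the assertion holds with $\kappa=\gamma/2$.
\end{proof}

\begin{lemma}\label{reserve}
Assume (G1), and let $\eta,K>0$. There is $c\in(0,1]$ such that for all large $n$ there is a Borel function $\Delta:[0,1]^n\to[-1,1]$ with the following properties:
\begin{itemize}
\item[(i)] $\Delta\ge0$ on $\{\varphi_n=0\}$ and $\Delta\le0$ on $\{\varphi_n=1\}$;
\item[(ii)] $\E_F\Delta\ge0$ for every $F$, and $\E_0\Delta=0$;
\item[(iii)] $\Delta\ge c$ if $x_X\in A_\eta$ and $\|x_X\|\le K$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\kappa$ and $\mathcal W$ from Lemma \ref{geo} applied with $(\eta/2,K+1)$. Let $L\ge1$ be a common Lipschitz constant of $\mathcal W$, and put $\zeta:=\min\{\kappa,\eta,1\}/10$. Choose an odd integer $d=2p+1\ge3$ with $\|w\|\le d\zeta$ for all $w\in\mathcal W$, and an integer $m\ge4L/\zeta$. None of these depends on $n$.

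\emph{Lists with a prescribed path.} Partition $[0,1]$ into $I_1:=[0,1/m]$ and $I_i:=((i-1)/m,i/m]$ for $2\le i\le m$. Let $\ell:=\lceil L\sqrt n/(md)\rceil$ and $k:=md\ell$, so that $k\sim L\sqrt n$. For $w\in\mathcal W\cup\{0\}$ define the vector $\mathbf k(w)$ by
$$k_i(w):=d\Big(\ell+\Big\lfloor\frac{\sqrt n\,w(i/m)}d\Big\rfloor-\Big\lfloor\frac{\sqrt n\,w((i-1)/m)}d\Big\rfloor\Big),\qquad1\le i\le m.$$
Its entries are multiples of $d$, lie in $[0,2d\ell]$, and sum to $k$. For $w_1,w_2\in\mathcal W$ the vector
$$\bar{\mathbf k}:=\big(\mathbf k(0)+p\,\mathbf k(w_1)+p\,\mathbf k(w_2)\big)/d$$
therefore has integer entries in $[0,2d\ell]$ that sum to $k$. Write $Q(\mathbf k):=I_1^{k_1}\times\cdots\times I_m^{k_m}$.

Let $v\in Q(\mathbf k(w))$. At the points $i/m$, the path $x_v$ is within $d/\sqrt n$ of $w$. Inside a cell, $x_v$ differs from its initial value (read as $0$ in $I_1$) by at most $2d\ell/\sqrt n$, and $w$ varies by at most $L/m$. Hence for large $n$,
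$$\|x_v-w\|\le3L/m+3d/\sqrt n\le\zeta .$$
The same argument applies to $v\in Q(\bar{\mathbf k})$ and the function $p(w_1+w_2)/d$, which is within $\zeta$ of $(w_1+w_2)/2$. Thus
\begin{equation}\label{path}
\|x_v-w\|\le\zeta\ \text{ on }Q(\mathbf k(w)),\qquad \big\|x_v-\tfrac12(w_1+w_2)\big\|\le2\zeta\ \text{ on }Q(\bar{\mathbf k}).
\end{equation}

\emph{The kernel.} Split $X=(y,v)$ with $v$ of length $k$, and put
$$C:=\{y:x_y\in A_{\eta/2},\ \|x_y\|\le K+1\}.$$
For $y\in C$ let $(w_1,w_2)$ be the first pair, in a fixed enumeration, that satisfies Lemma \ref{geo} for $x_y$. Define
$$H(y,v):=m^k1_C(y)\Big[1_{Q(\mathbf k(0))}+p\,1_{Q(\mathbf k(w_1))}+p\,1_{Q(\mathbf k(w_2))}-d\,1_{Q(\bar{\mathbf k})}\Big](v).$$
Let $y\in C$ and let $n$ be large. By (\ref{dec}), (\ref{pert}) and (\ref{path}), we have $\varphi_n=0$ if $v$ lies in one of the first three boxes, and $\varphi_n=1$ if $v$ lies in the fourth. So $H$ satisfies (i).

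Let $\pi_i$ be $m$ times the $F$-probability of $I_i$, and write $\pi^{\mathbf k}:=\prod_i\pi_i^{k_i}$. For $y\in C$,
$$\int H(y,v)\,dF^{\otimes k}(v)=\pi^{\mathbf k(0)}+p\,\pi^{\mathbf k(w_1)}+p\,\pi^{\mathbf k(w_2)}-d\,\pi^{\bar{\mathbf k}}\ge0$$
by the arithmetic--geometric mean inequality. Equality holds for $F=F_0$, where all $\pi_i=1$. So $H$ satisfies (ii).

\emph{Symmetrization.} Let $\bar H$ be the average of $H$ over all permutations of the sample. It satisfies (ii), and also (i), because $\varphi_n$ is symmetric. It vanishes unless $\|x_X\|\le K':=K+L+2$.

Suppose that $\|x_X\|\le K'$. Then the number $N_i$ of observations in $I_i$ satisfies $|N_i-n/m|\le2K'\sqrt n$. For any of the vectors $\mathbf k$ above, the permutation average of $m^k1_{Q(\mathbf k)}(v)$ equals
$$\frac{m^k\prod_{i=1}^mN_i(N_i-1)\cdots(N_i-k_i+1)}{n(n-1)\cdots(n-k+1)} .$$
This is a product of $k=O(\sqrt n)$ factors, each equal to $1+O(n^{-1/2})$ uniformly. It therefore lies in $[1/c_1,c_1]$ for a constant $c_1$. The number of vectors $\mathbf k$ that occur is bounded in $n$. Hence $|\bar H|\le c_2$ for a constant $c_2\ge1$.

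Finally, let $x_X\in A_\eta$ and $\|x_X\|\le K$. Then $\varphi_n=0$, so the negative term of $H$ vanishes for every permutation. Every permutation with $v\in Q(\mathbf k(0))$ has $y\in C$, by (\ref{pert}) and (\ref{path}). Therefore $\bar H\ge1/c_1$. Take $\Delta:=\bar H/c_2$ and $c:=1/(c_1c_2)$.
\end{proof}

\begin{lemma}\label{stable}
Assume (G1) and (G2), and let $K,\delta>0$. There is $\eta>0$ such that, for all large $n$ and all $F\in\mathcal F$ with $\|h_F\|\le K$,
$$\P_F(x_X\notin A_\eta\cup R_\eta)\le\delta .$$
\end{lemma}

\begin{proof}
By (\ref{pert}) and (\ref{coup}) it suffices to show that
$$\P(B+h\notin A_\eta\cup R_\eta)\to0\qquad\text{as }\eta\to0,$$
uniformly over all c\`adl\`ag $h$, where $h\ge0$ in the one-sided problem.

We use a standard conditioning argument. Let $w\not\equiv0$ be a $C^1$ function on $[0,1]$ vanishing at $0$ and $1$. Then $B=Zw+B'$, where $Z$ is normal with variance $1/\int w'^2$ and independent of $B'$. Say that a measurable set of paths has \emph{width at most $l$ in direction $w$} if it meets every line $\{x+\lambda w:\lambda\in\mathbb R\}$ in a set of parameters $\lambda$ of diameter at most $l$. The probability that $B+h$ lies in such a set is at most $l\,(\int w'^2)^{1/2}$, for every $h$.

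Fix $\epsilon>0$. There is $c>0$ with $\P(M(B+h)<c)\le\epsilon$ for all $h$ under consideration. Indeed, $M(B+h)\ge\sup B$ in the one-sided problem, and $M(B+h)\ge|B(1/2)+h(1/2)|$ in the two-sided one. By (G2) there is a compact interval $J\subset(0,1)$ outside which $g\le c/2$. Let $J'\subset(0,1)$ be a compact interval containing $J$ in its interior.

Let $\eta<c/2$, and let $x\notin A_\eta\cup R_\eta$ with $M:=M(x)\ge c$. Then there are points $s,t$ and signs $\sigma,\sigma'$, both $+1$ in the one-sided problem, such that
$$\sigma x(s)>M-\eta,\quad \sigma'x(t)>M-\eta,\quad g(s)>M-\eta,\quad g(t)<M+\eta .$$
In particular $s\in J$. There are three cases.

\emph{Case 1: $t\notin J'$.} Then
$$\Big|\sup_J\sigma x-\sup_{[0,1]\setminus J'}\sigma'x\Big|<\eta .$$
For each choice of signs, this set of paths has width at most $2\eta$ in a direction $w$ that equals $1$ on $J$ and $0$ outside $J'$.

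In the other two cases we use a direction $w$ with $w=1+g^*-g$ on $J'$, which exists by (G2). Note that $w\ge1$ on $J'$.

\emph{Case 2: $t\in J'$ and $\sigma\ne\sigma'$.} Then $|\sup_{J'}x-\sup_{J'}(-x)|<\eta$. Along each line the difference increases at rate at least $2$, so the width is at most $\eta$.

\emph{Case 3: $t\in J'$ and $\sigma=\sigma'$.} Let $\mathcal B$ be the set of paths $u$ for which, with $\mu:=\sup_{J'}u$, there are $s,t\in J'$ such that
$$u(s)>\mu-\eta,\quad u(t)>\mu-\eta,\quad g(s)>\mu-\eta,\quad g(t)<\mu+2\eta .$$
Then $\sigma x\in\mathcal B$. Suppose that both $u$ and $u'=u+\lambda w$ lie in $\mathcal B$, where $\lambda>0$. Take the point $t$ belonging to $u$ and the point $s$ belonging to $u'$. Since $\mu':=\sup_{J'}u'\ge\mu+\lambda$, we get
$$g(s)-g(t)>\lambda-3\eta .$$
On the other hand,
$$\mu+\lambda w(s)\ge u'(s)>\mu'-\eta\ge u'(t)-\eta>\mu-2\eta+\lambda w(t),$$
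which gives $\lambda(g(s)-g(t))<2\eta$. Thus $\lambda(\lambda-3\eta)<2\eta$, and $\pm\mathcal B$ have width $O(\sqrt\eta)$.

Altogether $\P(B+h\notin A_\eta\cup R_\eta)\le\epsilon+O(\sqrt\eta)$, where the implied constant does not depend on $h$. As $\epsilon$ is arbitrary, the proof is complete.
\end{proof}

\begin{lemma}\label{check}
For every integer $b\ge4$ and every $\beta\in(0,1)$ there is $\epsilon>0$ with the following property. Let $n\ge b^4$ and $r:=b^2\lfloor n/b^3\rfloor$. Let $\chi$ be a test based on at most $(1-3/b)n$ observations with $\E_0\chi\le\epsilon$. Then there is a Borel function $\xi:[0,1]^{n-2r}\times[0,1]^r\to\{0,1\}$ such that
\begin{itemize}
\item[(i)] $\int\xi(y,v)\,dv\le\beta$ for every $y$;
\item[(ii)] $\E_F\xi\ge1-2e^{-b}$ for every $F$ with $\E_F\chi\ge1-\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $l:=\lfloor n/b^3\rfloor$, $a:=b^3-2b^2$ and $N:=a+b^2$. Then
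$$(1-3/b)n\le al\le n-2r .$$
Cut the first $al$ entries of $y$ into blocks $z_1,\ldots,z_a$ of length $l$. Cut $v$ into blocks $z_i$ of the same length, indexed by $i\in V:=\{a+1,\ldots,N\}$. Regard $\chi$ as a function of $a$ blocks. For $0\le j\le a$ let $\chi_j$ be its Lebesgue integral over the last $a-j$ blocks. Thus $\chi_0=\E_0\chi$ and $\chi_a=\chi$. Put
$$\Lambda:=N^{N+1}/\beta,\qquad \epsilon:=\min\{\Lambda^{-a}/2,\ 2^{-N-1}e^{-b}\}.$$

Let $Z$ be the set of indices $i\le N$ for which there are $j\in\{0,\ldots,a-1\}$ and distinct indices $i_1,\ldots,i_j\in\{1,\ldots,N\}\setminus\{i\}$ with
\begin{equation}\label{jump}
\chi_{j+1}(z_{i_1},\ldots,z_{i_j},z_i)>\Lambda\,\chi_j(z_{i_1},\ldots,z_{i_j}).
\end{equation}
Define $\xi:=1\{Z\cap V\ne\emptyset\}$.

(i) Fix all blocks except $z_i$, and let $z_i$ be uniformly distributed. The left side of (\ref{jump}) then has mean $\chi_j(z_{i_1},\ldots,z_{i_j})$. By Markov's inequality, (\ref{jump}) has probability at most $1/\Lambda$. There are at most $N^{N+1}$ choices of $i\in V$ and $(i_1,\ldots,i_j)$, which proves (i).

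(ii) Let $\E_F\chi\ge1-\epsilon$. If $Z\subseteq V$, then none of $1,\ldots,a$ belongs to $Z$. Multiplying the resulting inequalities gives
$$\chi(z_1,\ldots,z_a)\le\Lambda^a\chi_0\le1/2 .$$
Hence $\P_F(Z\subseteq V)\le2\E_F(1-\chi)\le2\epsilon$.

Under $F$ the blocks are i.i.d., and permuting the blocks permutes $Z$ in the same way. So, given its cardinality, $Z$ is a uniformly distributed subset of $\{1,\ldots,N\}$. There are two cases.
\begin{itemize}
\item Given $|Z|=j\le b^2$, the event $Z\subseteq V$ has probability at least $2^{-N}$. Therefore
$$\P_F(|Z|\le b^2)\le2^{N+1}\epsilon\le e^{-b}.$$
\item Given $|Z|=j>b^2$, the set $Z$ misses $V$ with probability at most $(1-b^2/N)^{j}\le e^{-b}$, because $N\le b^3$.
\end{itemize}
Adding the two bounds gives $\P_F(\xi=0)\le2e^{-b}$.
\end{proof}

\end{document}
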